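\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hc}{\mathrm{h.c.}}

\title{A Short Proof of the Conversion Rate Formula\\ for Mixed-State Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate at which copies of one state can be turned into copies of another under a symmetry constraint compares how strongly the two states break the symmetry. For finite-dimensional systems and compact Lie groups, Yamaguchi and Tajima showed that this rate, with vanishing trace-distance error, is fixed by the symmetry subgroups of the states and a one-parameter family of metric adjusted quantum geometric tensors. The longest part of their proof derives quantum local asymptotic normality (QLAN) for unitary models from Schur--Weyl duality. Here we give a short, self-contained proof of the full rate formula. We couple the copies to oscillators whose temperatures match the eigenvalue ratios of the state. The coupling leaves the joint reference state exactly invariant, and in a quarter period it swaps a small rotation of the copies with a displacement of the oscillators. One derivative and one variance estimate bound the error of the swap. This gives both directions of QLAN for finite-dimensional unitary models of any rank and degeneracy, with no decomposition of tensor powers and no cutoff. The proof also improves the conversion error, at each fixed rate strictly below the optimum, from $O(n^{-1/2+\kappa})$ for every $\kappa>0$ to $O(n^{-1/2})$.
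\end{abstract}

\section{Introduction}

A physical resource can be measured by asking how many copies of a target state it produces. In the resource theory of asymmetry~\cite{BRS,GS,MarvianThesis}, the resource is symmetry breaking, and the allowed channels are those that commute with a group action. The basic quantity is the optimal rate of converting many independent copies of one state into copies of another.

For $U(1)$ symmetry, this rate was found for pure states by Gour and Spekkens~\cite{GS}, and for pure inputs and mixed outputs by Marvian~\cite{Marvian}. Yamaguchi, Mitsuhashi, Shitara, and Tajima showed that the quantum geometric tensor (QGT) determines the pure-state rate for every compact Lie group~\cite{YMST}. Yamaguchi and Tajima then settled the case of arbitrary finite-dimensional states~\cite{YT}. Their formula involves a family of metric adjusted QGTs, which are rescaled quantum Fisher information (QFI) matrices. Kazi and Marvian independently obtained the rates for mixed qubits under $SU(2)$~\cite{KM}.

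The general formula is short, but its proof is long. Achievability rests on quantum local asymptotic normality (QLAN), which says that many copies of a slightly rotated state can be converted to and from a displaced Gaussian state. The proofs of QLAN in Refs.~\cite{GK,KG,LN} work inside the Schur--Weyl decomposition and assume that the positive eigenvalues are distinct. To remove this assumption for unitary models, Ref.~\cite{YT} selects typical Young diagrams, filters each block by excitation number, controls approximate commutation relations, and corrects an approximate embedding of a truncated Fock space to an isometry. It then compares states through mixtures of coherent states.

In this work, we replace that construction by one unitary and obtain a short proof of the whole theorem. We attach an oscillator to each pair of eigenvectors with eigenvalues $\mu_k>\mu_l$ and prepare it in the thermal state with Boltzmann factor $\mu_l/\mu_k$. At this temperature, the exchange of excitations between the copies and the oscillators commutes \emph{exactly} with the joint reference state. The error of the exchange can therefore be computed in a product state, where it is a variance of independent terms. The reverse channel is the same unitary run backward.

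The exchange interaction is that of Tavis and Cummings~\cite{TC}, and its use as a beam splitter is familiar from ensemble quantum memories~\cite{HSP}. The closest precedent in QLAN is the work of Gu\c{t}\u{a}, Janssens, and Kahn~\cite{GJK}. They realize the forward channel for qubits by spontaneous emission into a field and analyze it in angular-momentum sectors. What is new here, to our knowledge, is the use of matched temperatures to prove QLAN itself.

The remaining steps are shortened versions of known arguments, and we prove each in full. We keep the estimate-and-convert strategy of Refs.~\cite{YMST,YT}, but now need only the mean-square error of the estimate. The conversion of Gaussian models uses the convex duality and simultaneous diagonalization of Ref.~\cite{YT}. The converse uses the bounded test operators of Ref.~\cite{YT}, with a single exponential in place of a smooth cutoff. No lemma of those papers is assumed.

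\section{Preliminaries}

Primes denote output quantities. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For a one-copy operator $O$, we write $O^{[n]}$ for the sum of its $n$ copies acting on the separate tensor factors.

\subsection{Resource theory of asymmetry}

Let $U$ and $U'$ be continuous, possibly projective, unitary representations of a compact Lie group $G$ on finite-dimensional spaces $\mathcal H$ and $\mathcal H'$. Put $\cU_g(\cdot)=U(g)(\cdot)U(g)^\dag$ and $\Sym_G(\rho)=\{g:\cU_g(\rho)=\rho\}$. A channel $\cE$ from $n$ input copies to $m$ output copies is \emph{covariant} if $\cE\circ\cU_g^{\otimes n}=\cU_g'^{\otimes m}\circ\cE$ for all $g$. A rate $r>0$ is \emph{achievable} if some covariant channels $\cE_n$ satisfy
\begin{equation}
\big\|\cE_n(\rho^{\otimes n})-\rho'^{\otimes\lfloor rn\rfloor}\big\|_1\longrightarrow0 .
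\end{equation}
We denote by $R(\rho\to\rho')\in[0,\infty]$ the supremum of the achievable rates, taken to be zero if there are none.

Fix a basis of the Lie algebra, and let $g(\theta)$, with $\theta\in\mathbb R^p$ and $p=\dim G$, be the exponential of the element with coordinates $\theta$. The map $g\mapsto\cU_g$ is a continuous homomorphism into the projective unitary group, and hence is smooth. There are therefore Hermitian matrices $X_1,\dots,X_p$, unique up to added scalars, such that
\begin{equation}\label{eq:model}
\rho_\theta:=\cU_{g(\theta)}(\rho)=e^{\ii\theta\cdot X}\rho\,e^{-\ii\theta\cdot X},\qquad \partial_i\rho:=\ii[X_i,\rho].
\end{equation}
Only $\cU_g$ enters below, so projective representations need no separate treatment.

\subsection{Quantum Fisher information and metric adjusted QGT}

Write $\rho=\sum_{k=1}^d\mu_k\ket k\!\bra k$ with $\mu_1\ge\dots\ge\mu_d\geq0$. For $q\in(0,1)$, define the positive semidefinite form
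\begin{equation}
\langle A,B\rangle_{q,\rho}=\Tr\big[A^\dag\big(q\rho B+(1-q)B\rho\big)\big],
\end{equation}
with seminorm $\|\cdot\|_{q,\rho}$. Let $L_i$ have matrix elements $\braket{k|\partial_i\rho|l}/(q\mu_k+(1-q)\mu_l)$ when $\mu_k\ne\mu_l$, and zero otherwise. Since $\braket{k|\partial_i\rho|l}=\ii(\mu_l-\mu_k)\braket{k|X_i|l}$, we have
\begin{equation}\label{eq:L}
\partial_i\rho=q\rho L_i+(1-q)L_i\rho,\qquad \Tr(\rho L_i)=0,\qquad \Tr(\partial_i\rho\,B)=\langle L_i,B\rangle_{q,\rho}
\end{equation}
for every $B$. The QFI matrix, denoted by $\cF_\rho^{f_q}$ in Ref.~\cite{YT}, is
\begin{equation}\label{eq:QFI}
(\cF^q_\rho)_{ij}=\langle L_i,L_j\rangle_{q,\rho}=\sum_{\mu_k\ne\mu_l}\frac{(\mu_k-\mu_l)^2\braket{l|X_i|k}\braket{k|X_j|l}}{q\mu_k+(1-q)\mu_l}.
\end{equation}
The metric adjusted QGT is $\cQ_\rho^q=q(1-q)\cF_\rho^q$. By Eq.~\eqref{eq:QFI}, it extends continuously to $q\in[0,1]$ and satisfies $\cQ_\rho^{1-q}=(\cQ_\rho^q)^\top$. Transposition and limits preserve matrix inequalities. Thus $\cQ_\rho^q\ge r\cQ_{\rho'}^q$ holds for all $q\in[1/2,1]$ if and only if
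\begin{equation}\label{eq:order}
\cF_\rho^q\ge r\,\cF_{\rho'}^q\qquad\text{for all }q\in(0,1).
\end{equation}

\subsection{Gaussian shift model}

We use the same limit model as Ref.~\cite{YT}. For each $j=(k,l)$ in $\cJ=\{(k,l):\mu_k>\mu_l\}$, put
\begin{equation}
c_j=\frac{\ket k\!\bra l}{\sqrt{\mu_k-\mu_l}},\qquad \lambda_j=\frac{\mu_l}{\mu_k}\in[0,1),\qquad \zeta_j(u)=\sum_iu_i\Tr(\partial_i\rho\,c_j)\quad(u\in\mathbb R^p).
\end{equation}
Introduce one oscillator for each $j$, with annihilation operator $a_j$ and number states $\ket\nu$. Define
\begin{equation}
\Phi_0=\bigotimes_{j\in\cJ}\Big[(1-\lambda_j)\sum_{\nu\ge0}\lambda_j^\nu\ket\nu\!\bra\nu\Big],\qquad
B(u)=\sum_j\big(\zeta_j(u)a_j^\dag-\hc\big),\qquad
\Phi_u=e^{B(u)}\Phi_0e^{-B(u)}.
\end{equation}
Here $0^0=1$, so a mode with $\lambda_j=0$ starts in the vacuum. The set $\cJ$ is empty only if $\rho$ is maximally mixed, and then the oscillator space is $\mathbb C$.

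\section{Main results}

The rate formula below is Theorem~1 of Ref.~\cite{YT}. The error bound in its last sentence improves the bound $O(n^{-1/2+\kappa})$, $\kappa>0$, given there.

\begin{theorem}[Conversion rate]\label{thm:main}
Let a compact Lie group $G$ act on finite-dimensional spaces $\mathcal H,\mathcal H'$ by continuous projective unitary representations, and let $\rho,\rho'$ be any states on these spaces. If $\Sym_G(\rho)\subset\Sym_G(\rho')$, then
\begin{equation}\label{eq:rate}
R(\rho\to\rho')=\sup\{r\ge0:\cQ_\rho^q\ge r\cQ_{\rho'}^q\ \ \forall q\in[1/2,1]\}
=\inf_{q\in[1/2,1]}\sup\{r\ge0:\cQ_\rho^q\ge r\cQ_{\rho'}^q\}.
\end{equation}
Otherwise $R(\rho\to\rho')=0$. Each fixed rate $s$ with $0<s<R(\rho\to\rho')$ is achievable with error $O(n^{-1/2})$.
\end{theorem}

The new ingredient concerns the anti-Hermitian exchange generator and its quarter-period unitary,
\begin{equation}\label{eq:H}
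H_n=\frac1{\sqrt n}\sum_{j\in\cJ}\big(c_j^{[n]}a_j^\dag-\hc\big),\qquad S_n=e^{\pi H_n/2}.
\end{equation}

\begin{theorem}[QLAN by a swap]\label{thm:swap}
Let $\rho$ be a state and $X_1,\dots,X_p$ Hermitian operators on a finite-dimensional space, and put $\rho_\theta=e^{\ii\theta\cdot X}\rho\,e^{-\ii\theta\cdot X}$. There is a constant $C$, depending only on $\rho$ and the $X_i$, such that for all $n\ge1$ and $\theta\in\mathbb R^p$,
\begin{equation}\label{eq:swap}
\big\|S_n(\rho_\theta^{\otimes n}\otimes\Phi_0)S_n^\dag-\rho^{\otimes n}\otimes\Phi_{\sqrt n\theta}\big\|_1\le C\big(\|\theta\|+\sqrt n\,\|\theta\|^2\big).
\end{equation}
\end{theorem}

By unitary invariance and contractivity of the trace norm, the channels
\begin{equation}\label{eq:channels}
\mathcal A_n(\omega)=\Tr_{\rm copies}\big[S_n(\omega\otimes\Phi_0)S_n^\dag\big],\qquad
\mathcal B_n(\omega)=\Tr_{\rm osc}\big[S_n^\dag(\rho^{\otimes n}\otimes\omega)S_n\big]
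\end{equation}
convert $\rho_\theta^{\otimes n}$ into $\Phi_{\sqrt n\theta}$ and back, each within the error in Eq.~\eqref{eq:swap}. For $\|\sqrt n\theta\|\le n^\beta$ with $0\le\beta<1/4$, this error is $O(n^{-1/2+2\beta})$. The corresponding result of Ref.~\cite{YT} has $\beta<1/12$ and error $O(n^{-1/2+\kappa})$ for $\kappa>6\beta$.

\section{Proof sketch}

\subsection{Converse part}

QFI is not continuous enough in trace distance to pass directly from the actual output to the target. We instead bound it from below by the response of a test operator. The exponential of a collective fluctuation is bounded, and its commutator with a symmetry generator has norm $O(\sqrt n)$. Its normalized response therefore changes by $o(1)$ under a vanishing trace-distance error. This gives Eq.~\eqref{eq:order} at every achievable rate.

\subsection{Direct part}

Under Eq.~\eqref{eq:order}, and for $m\le rn$, we convert
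\begin{equation}\label{eq:chain}
\rho_\theta^{\otimes n}\ \xrightarrow{\ \mathcal A_n\ }\ \Phi_{\sqrt n\theta}\ \xrightarrow{\ \text{Gaussian channel}\ }\ \Phi'_{\sqrt m\theta}\ \xrightarrow{\ \mathcal B'_m\ }\ \rho_\theta'^{\otimes m}.
\end{equation}
The middle step is exact, and the outer steps are given by Theorem~\ref{thm:swap}. Tomography on a small fixed fraction of the input reduces an unknown group element to a parameter with $\|\theta\|^2$ of order $1/n$ on average. Averaging over $G$ then makes the protocol covariant.

To prove Theorem~\ref{thm:swap}, we guess that at time $t$ the copies are rotated by $\theta\cos t$ and the oscillators are displaced by $\sqrt n\theta\sin t$. In the frame that moves with this guess, the generator is the sum of an operator commuting with $\rho^{\otimes n}\otimes\Phi_0$ and a remainder with small mean square. Integrating the remainder over $[0,\pi/2]$ gives Eq.~\eqref{eq:swap}.

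\section{Conclusion}

We have proved the asymmetry conversion formula for all finite-dimensional states and compact Lie groups without analyzing the representation theory of tensor powers. Rank and degeneracy require no extra argument, since a zero eigenvalue gives a vacuum mode and a rotation within an eigenspace commutes with the reference state. The swap concerns unitary models only. It does not treat changes of the spectrum, and its constant depends on the gaps between distinct eigenvalues.

\appendix
\numberwithin{equation}{section}
\section*{Supplemental Material}

Part~I proves Theorem~\ref{thm:main} from Proposition~\ref{prop:gauss} and Theorem~\ref{thm:swap}, which are proved independently in Parts~II and~III. The letter $C$ denotes constants that may change from line to line. They may depend on the states, the representations, and the fixed rates, but never on $n$, $m$, $\theta$, $g$, or $t$.

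\section*{Part I: Asymptotic conversion rate}

\section{Converse part}

\begin{proposition}\label{prop:converse}
If $r>0$ is achievable, then $\Sym_G(\rho)\subset\Sym_G(\rho')$ and Eq.~\eqref{eq:order} holds.
\end{proposition}

\begin{proof}
Put $m=\lfloor rn\rfloor$, $\chi_n=\cE_n(\rho^{\otimes n})$, $\sigma_m=\rho'^{\otimes m}$, and $\epsilon_n=\|\chi_n-\sigma_m\|_1\to0$. If $g\in\Sym_G(\rho)$, covariance shows that $g$ fixes $\chi_n$. Hence
\[
\|\cU'_g(\rho')-\rho'\|_1\le\|\cU_g'^{\otimes m}(\sigma_m)-\sigma_m\|_1\le2\epsilon_n\to0,
\]
which proves the inclusion.

Fix $q\in(0,1)$ and $z\in\mathbb C^p$, on which constants in this proof may depend. Put $L=\sum_iz_iL_i$, $L'=\sum_iz_iL_i'$, $f=z^\dag\cF_\rho^qz$, and $f'=z^\dag\cF_{\rho'}^qz$. By Eq.~\eqref{eq:L}, $L_i^{[n]}$ plays the role of $L_i$ for $\rho^{\otimes n}$. Since $L$ and $L'$ have mean zero,
\[
\|L^{[n]}\|_{q,\rho^{\otimes n}}^2=nf,\qquad \|L'^{[m]}\|^2_{q,\sigma_m}=mf'.
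\]
Write $L'=h_1+\ii h_2$ with $h_1,h_2$ Hermitian; both have mean zero in $\rho'$. For $t>0$, define
\[
F_\alpha=\frac{h_\alpha^{[m]}}{\sqrt m},\qquad Y_\alpha=\frac{e^{\ii tF_\alpha}-I}{\ii t},\qquad Y=Y_1+\ii Y_2 .
\]
Then
\begin{equation}\label{eq:test}
\|Y\|\le\frac4t,\qquad \|[X_i'^{[m]},Y]\|\le C\sqrt m,\qquad \big\|Y-m^{-1/2}L'^{[m]}\big\|_{q,\sigma_m}\le Ct .
\end{equation}
The second bound follows from $\|[A,e^{\ii tF}]\|\le t\|[A,F]\|$ for Hermitian $F$, together with $[X_i'^{[m]},F_\alpha]=m^{-1/2}[X_i',h_\alpha]^{[m]}$. For the third, $Y_\alpha-F_\alpha$ is a function of $F_\alpha$ with modulus at most $tF_\alpha^2/2$. Its squared seminorm is thus at most $\frac{t^2}4\Tr(\sigma_mF_\alpha^4)$, and independence gives $\Tr(\sigma_mF_\alpha^4)\le3\|h_\alpha\|^4$.

Consider the response $\ell(\omega)=\sum_i\bar z_i\Tr(\ii[X_i'^{[m]},\omega]\,Y)$. Equations~\eqref{eq:L} and~\eqref{eq:test} give
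\[
|\ell(\sigma_m)|=\big|\langle L'^{[m]},Y\rangle_{q,\sigma_m}\big|\ge\sqrt m\,(f'-Ct),\qquad |\ell(\chi_n)-\ell(\sigma_m)|\le C\sqrt m\,\epsilon_n .
\]
Differentiating the covariance relation gives $\ii[X_i'^{[m]},\chi_n]=\cE_n(\ii[X_i^{[n]},\rho^{\otimes n}])$. Thus $\ell(\chi_n)=\langle L^{[n]},\cE_n^*(Y)\rangle_{q,\rho^{\otimes n}}$, where $\cE_n^*$ is the dual map. A unital completely positive map satisfies the Schwarz inequality $\cE_n^*(A)^\dag\cE_n^*(A)\le\cE_n^*(A^\dag A)$~\cite{Paulsen}. Applied to $A=Y$ and $A=Y^\dag$, it gives $\|\cE_n^*(Y)\|_{q,\rho^{\otimes n}}\le\|Y\|_{q,\chi_n}$. Moreover, $\|Y\|^2_{q,\chi_n}\le\|Y\|_{q,\sigma_m}^2+\epsilon_n\|Y\|^2$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:test},
\[
\sqrt m\,(f'-Ct-C\epsilon_n)\le|\ell(\chi_n)|\le\sqrt{nf}\,\big(\sqrt{f'}+Ct+4\sqrt{\epsilon_n}/t\big).
\]
Divide by $\sqrt n$, let $n\to\infty$, and then let $t\to0$. We obtain $\sqrt r f'\le\sqrt{ff'}$, that is, $rf'\le f$.
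\end{proof}

\section{Direct part}

\begin{proposition}\label{prop:direct}
Suppose that $\Sym_G(\rho)\subset\Sym_G(\rho')$ and that Eq.~\eqref{eq:order} holds for some $r>0$. Then each $s\in(0,r)$ is achievable with error $O(n^{-1/2})$.
\end{proposition}

If $\rho'$ is invariant under $G$, we simply prepare it. We may therefore assume that it is not. Then $\rho$ is not invariant either, and in particular neither state is maximally mixed. We use the following result, proved in Part~II.

\begin{proposition}[Conversion of Gaussian models; cf.~Ref.~\cite{YT}]\label{prop:gauss}
Suppose that neither $\rho$ nor $\rho'$ is maximally mixed and that Eq.~\eqref{eq:order} holds for some $r>0$. Then a single channel maps $\Phi_u$ to $\Phi'_{\sqrt r u}$ for all $u\in\mathbb R^p$.
\end{proposition}

\begin{lemma}\label{lem:local}
Under the assumptions above, for all integers $n,m\ge1$ with $m\le rn$ there is a channel $\Lambda_{n,m}$ such that, for every $g\in G$,
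\begin{equation}\label{eq:local}
\big\|\Lambda_{n,m}(\cU_g(\rho)^{\otimes n})-\cU'_g(\rho')^{\otimes m}\big\|_1\le C\big(n^{-1/2}+\sqrt n\,\|\cU_g(\rho)-\rho\|_2^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:order} also holds with $m/n$ in place of $r$. Proposition~\ref{prop:gauss} thus gives a channel $\mathcal G$ with $\mathcal G(\Phi_{\sqrt n\theta})=\Phi'_{\sqrt m\theta}$. Set $\Lambda_{n,m}=\mathcal B_m'\circ\mathcal G\circ\mathcal A_n$. Apply Theorem~\ref{thm:swap} to the input and to the output, and use $2\|\theta\|\le n^{-1/2}+\sqrt n\|\theta\|^2$. This gives
\begin{equation}\label{eq:localtheta}
\big\|\Lambda_{n,m}(\rho_\theta^{\otimes n})-\rho_\theta'^{\otimes m}\big\|_1\le C\big(n^{-1/2}+\sqrt n\,\|\theta\|^2\big).
\end{equation}

An orbit of a smooth action of a compact Lie group is an embedded submanifold, and the orbit map is a submersion onto it~\cite{Lee}. Hence $\theta\mapsto\rho_\theta$ has a smooth right inverse on a neighborhood of $\rho$ in the orbit, which sends $\rho$ to $0$. Put $\delta(g)=\|\cU_g(\rho)-\rho\|_2$. It follows that there is $\delta_0>0$ such that, whenever $\delta(g)\le\delta_0$, we have $\cU_g(\rho)=\rho_\theta$ for some $\theta$ with $\|\theta\|\le C\delta(g)$. In that case $g(\theta)^{-1}g\in\Sym_G(\rho)\subset\Sym_G(\rho')$, so $\cU_g'(\rho')=\rho'_\theta$, and Eq.~\eqref{eq:localtheta} gives Eq.~\eqref{eq:local}. If $\delta(g)>\delta_0$, the error is at most $2\le2\delta_0^{-2}\sqrt n\,\delta(g)^2$.
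\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direct}]
Put $m=\lfloor sn\rfloor$, $n_1=\lceil sn/r\rceil$, and $n_2=n-n_1$. Then $m\le rn_1$, and all three numbers grow linearly in $n$.

Fix a finite informationally complete measurement $\{\Pi_x\}$ on $\mathcal H$. There are Hermitian matrices $\Delta_x$ with $\sum_x\Tr(\Pi_x\omega)\Delta_x=\omega$ for every state $\omega$. Measure $n_2$ copies of $\cU_g(\rho)$, and let $\hat\rho$ be the average of $\Delta_x$ over the outcomes. For each of the finitely many values of $\hat\rho$, choose $\hat g\in G$ minimizing $\|\cU_{\hat g}(\rho)-\hat\rho\|_2$. The triangle inequality and independence give, uniformly in $g$,
\begin{equation}\label{eq:tomography}
\mathbb E\,\|\cU_{\hat g}(\rho)-\cU_g(\rho)\|_2^2\le4\,\mathbb E\,\|\hat\rho-\cU_g(\rho)\|_2^2\le\frac4{n_2}\max_x\|\Delta_x\|_2^2 .
\end{equation}
Apply $\cU_{\hat g}'^{\otimes m}\circ\Lambda_{n_1,m}\circ\cU_{\hat g^{-1}}^{\otimes n_1}$ to the other $n_1$ copies, and call the whole channel $\tilde\cE_n$. Given $\hat g$, the error is that of Lemma~\ref{lem:local} at the element $\hat g^{-1}g$. By convexity and Eq.~\eqref{eq:tomography},
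\[
\sup_{g\in G}\big\|\tilde\cE_n(\cU_g(\rho)^{\otimes n})-\cU_g'(\rho')^{\otimes m}\big\|_1\le C\big(n_1^{-1/2}+\sqrt{n_1}/n_2\big)=O(n^{-1/2}).
\]
The Haar average $\cE_n=\int_G\cU_{g^{-1}}'^{\otimes m}\circ\tilde\cE_n\circ\cU_g^{\otimes n}\,\dd g$ is covariant. By convexity, $\|\cE_n(\rho^{\otimes n})-\rho'^{\otimes m}\|_1$ obeys the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:converse} and~\ref{prop:direct} give the first equality in Eq.~\eqref{eq:rate}, the zero-rate case, and the error bound. The second equality holds because, for each $q$, the set $\{r\ge0:\cQ_\rho^q\ge r\cQ_{\rho'}^q\}$ is a closed interval containing $0$.
\end{proof}

\section*{Part II: Convertibility between Gaussian shift models}

\section{Moments and quantum Fisher information}

Let $(y_\alpha)$ list the Hermitian matrices $(c_j+c_j^\dag)/\sqrt2$ and $(c_j-c_j^\dag)/(\ii\sqrt2)$. Let $(\hat y_\alpha)$ be the canonical quadratures obtained by replacing $c_j$ with $a_j$, and write $[\hat y_\alpha,\hat y_\beta]=\ii\Omega_{\alpha\beta}$. Define
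\[
\Gamma_{\alpha\beta}=\Tr(\rho\,y_\alpha y_\beta),\qquad K_{i\alpha}=\Tr(\partial_i\rho\,y_\alpha),\qquad \Gamma_q=(1-q)\Gamma+q\bar\Gamma ,
\]
where the bar denotes entrywise conjugation. Then $\Gamma\ge0$ and $K$ is real.

The only nonzero second moments of the $c_j,c_j^\dag$ in $\rho$ are $\Tr(\rho c_jc_j^\dag)=1/(1-\lambda_j)$ and $\Tr(\rho c_j^\dag c_j)=\lambda_j/(1-\lambda_j)$. These are also the second moments of the $a_j,a_j^\dag$ in $\Phi_0$. Moreover, $\Tr(\Phi_ua_j)=\zeta_j(u)$. Hence $\Gamma=\Re\Gamma+\frac\ii2\Omega$, and the Gaussian state $\Phi_u$ has characteristic function
\begin{equation}\label{eq:char}
\Tr\big(\Phi_ue^{\ii\xi\cdot\hat y}\big)=\exp\big(\ii u^\top K\xi-\tfrac12\xi^\top\Gamma\xi\big)\qquad(\xi\text{ real}).
\end{equation}

The $y_\alpha$ form a basis of the span of the $\ket k\!\bra l$ with $\mu_k\ne\mu_l$. For $q\in(0,1)$, this span contains the $L_i$, and $\langle\cdot,\cdot\rangle_{q,\rho}$ is positive definite on it, with Gram matrix $\Gamma_q$. Since $K_{i\alpha}=\langle L_i,y_\alpha\rangle_{q,\rho}$ by Eq.~\eqref{eq:L}, expanding $L_i$ in this basis gives
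\begin{equation}\label{eq:Fgram}
\Gamma_q>0,\qquad\cF_\rho^q=K\Gamma_q^{-1}K^\top .
\end{equation}

\section{Construction of the Gaussian channel}

We use two standard results.

\begin{fact}[Minimax theorem~\cite{Sion}]\label{fact:minimax}
Let $\mathcal T$ and $\mathcal W$ be nonempty convex subsets of finite-dimensional real vector spaces, with $\mathcal W$ compact. If $\varphi(T,W)$ is continuous, convex in $T$, and concave in $W$, then $\inf_T\sup_W\varphi=\sup_W\inf_T\varphi$.
\end{fact}

\begin{fact}[Gaussian channels~\cite{DVV,HW}]\label{fact:gauss}
Let $T$ be a real matrix and $N$ a real symmetric matrix with $N+\frac\ii2(\Omega'-T^\top\Omega T)\ge0$. Then there is a channel $\mathcal G$ whose dual satisfies $\mathcal G^*(e^{\ii\xi\cdot\hat y'})=e^{\ii(T\xi)\cdot\hat y}\,e^{-\xi^\top N\xi/2}$ for all real $\xi$.
\end{fact}

The next lemma is the realization theorem of Ref.~\cite{YT}, and its proof condenses the one given there. A related statement for a single vector is Ameur's theorem on Hilbert couples~\cite{Ameur}.

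\begin{lemma}\label{lem:matrix}
Under the assumptions of Proposition~\ref{prop:gauss}, there is a real matrix $T$ with $KT=\sqrt rK'$ and $T^\top\Gamma T\le\Gamma'$.
\end{lemma}

\begin{proof}
First fix $q\in(0,1)$, and put $D=K\Gamma_q^{-1/2}$ and $D'=\sqrt rK'(\Gamma_q')^{-1/2}$. By Eqs.~\eqref{eq:order} and~\eqref{eq:Fgram}, $DD^\dag\ge D'D'^\dag$. Thus $D^\dag z\mapsto D'^\dag z$ is a well-defined contraction on the range of $D^\dag$. Extend it by zero on the orthogonal complement, and let $P$ be its adjoint, so that $DP=D'$. The complex matrix $T_q=\Gamma_q^{-1/2}P(\Gamma_q')^{1/2}$ satisfies
\begin{equation}\label{eq:Tq}
KT_q=\sqrt rK',\qquad T_q^\dag\Gamma_qT_q\le\Gamma_q' .
\end{equation}

Let $\mathcal T$ be the affine space of real $T$ with $KT=\sqrt rK'$; it contains $\Re T_{1/2}$. We claim that, for every complex matrix $W\ge0$ of the same size as $\Gamma'$,
\begin{equation}\label{eq:weighted}
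\inf_{T\in\mathcal T}\Tr(WT^\top\Gamma T)\le\Tr(W\Gamma').
\end{equation}
It suffices to treat $W>0$. Indeed, replacing $W$ by $W+\epsilon I$ can only increase the left side, and we may then let $\epsilon\to0$.

Put $\Sigma=W+\bar W$. Take an orthonormal eigenbasis $(b_j)$ of $\Sigma^{-1/2}\bar W\Sigma^{-1/2}$, with eigenvalues $q_j\in(0,1)$. The basis $w_j=\Sigma^{1/2}b_j$ satisfies
\[
W=\sum_j(1-q_j)w_jw_j^\dag,\qquad\bar W=\sum_jq_jw_jw_j^\dag .
\]
Define $Z$ by $Zw_j=T_{q_j}w_j$. Then $KZ=\sqrt rK'$, so $T=(Z+\bar Z)/2$ lies in $\mathcal T$. The real-valued function $Z\mapsto\Tr(WZ^\dag\Gamma Z)$ is convex, and its value at $\bar Z$ equals $\Tr(\bar WZ^\dag\bar\Gamma Z)$. With Eq.~\eqref{eq:Tq}, this gives
\begin{align*}
2\Tr(WT^\top\Gamma T)&\le\Tr(WZ^\dag\Gamma Z)+\Tr(\bar WZ^\dag\bar\Gamma Z)=\sum_jw_j^\dag Z^\dag\Gamma_{q_j}Zw_j\\
&\le\sum_jw_j^\dag\Gamma'_{q_j}w_j=\Tr(W\Gamma')+\Tr(\bar W\bar\Gamma')=2\Tr(W\Gamma'),
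\end{align*}
which proves Eq.~\eqref{eq:weighted}.

Apply Fact~\ref{fact:minimax} to $\Tr[W(T^\top\Gamma T-\Gamma')]$, with $W$ ranging over density matrices. It shows that the largest eigenvalue of $T^\top\Gamma T-\Gamma'$ has infimum at most zero over $\mathcal T$. A minimizing sequence is bounded, because $\Tr(T^\top\Gamma T)=\Tr(T^\top\Gamma_{1/2}T)$ and $\Gamma_{1/2}>0$. The infimum is therefore attained.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Take $T$ from Lemma~\ref{lem:matrix} and put $N=\Re(\Gamma'-T^\top\Gamma T)$. Then $N+\frac\ii2(\Omega'-T^\top\Omega T)=\Gamma'-T^\top\Gamma T\ge0$, so Fact~\ref{fact:gauss} gives a channel $\mathcal G$. By Eq.~\eqref{eq:char},
\[
\Tr\big(\mathcal G(\Phi_u)e^{\ii\xi\cdot\hat y'}\big)=\exp\big(\ii u^\top KT\xi-\tfrac12\xi^\top(T^\top\Gamma T+N)\xi\big)=\exp\big(\ii\sqrt r\,u^\top K'\xi-\tfrac12\xi^\top\Gamma'\xi\big).
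\]
A state is determined by its characteristic function, so $\mathcal G(\Phi_u)=\Phi'_{\sqrt ru}$.
\end{proof}

\section*{Part III: Quantum local asymptotic normality by a swap}

Fix $n$ and $\theta$, and write $H=H_n$, $\tau=\rho^{\otimes n}\otimes\Phi_0$, $x=\ii\theta\cdot X$, and $\zeta_j=\zeta_j(\theta)$.

\section{Invariance of the reference state}

The operator $H$ conserves $\big(\sum_kk\ket k\!\bra k\big)^{[n]}+\sum_{j=(k,l)\in\cJ}(l-k)a_j^\dag a_j$. The eigenspaces of this quantity are finite-dimensional, since $l>k$ on $\cJ$. Thus $H$ is a direct sum of finite anti-Hermitian matrices, and $e^{tH}$ is a well-defined unitary group.

\begin{lemma}\label{lem:invariance}
The operator $H$ commutes with $\tau$.
\end{lemma}

\begin{proof}
The definitions give $c_j\rho=\lambda_j\rho c_j$ and $\Phi_0a_j^\dag=\lambda_ja_j^\dag\Phi_0$, also when $\lambda_j=0$. Therefore
\[
c_j^{[n]}a_j^\dag\,\tau=\lambda_j\,\rho^{\otimes n}c_j^{[n]}\otimes a_j^\dag\Phi_0=\tau\,c_j^{[n]}a_j^\dag .
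\]
Taking adjoints treats the other terms of $H$.
\end{proof}

We also need two elementary identities. First, for $j=(k,l)$,
\begin{equation}\label{eq:zeta}
\zeta_j=\Tr([x,\rho]c_j)=\Tr(\rho[c_j,x])=\sqrt{\mu_k-\mu_l}\,\braket{l|x|k}.
\end{equation}
Since $x$ is anti-Hermitian, it follows that
\begin{equation}\label{eq:split}
x=v+\sum_j\big(\zeta_jc_j^\dag-\bar\zeta_jc_j\big),
\end{equation}
where $v$ is the block-diagonal part of $x$ with respect to the eigenspaces of $\rho$. In particular, $[v,\rho]=0$ and $\|v\|\le\|x\|$. Second, independence gives, for any matrix $O$,
\begin{equation}\label{eq:variance}
\big\|O^{[n]}(\rho^{\otimes n})^{1/2}\big\|_2^2=n\Tr(\rho O^\dag O)+n(n-1)|\Tr(\rho O)|^2\le\big(\sqrt n\,\|O\|+n|\Tr(\rho O)|\big)^2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:swap}}

For $t\in[0,\pi/2]$, define
\[
V_t=\big(e^{x\cos t}\big)^{\otimes n}\otimes e^{\sqrt n\,B(\theta)\sin t},\qquad \omega_t=e^{-tH}V_t\,\tau\,V_t^\dag e^{tH}.
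\]
Then $\omega_0=\rho_\theta^{\otimes n}\otimes\Phi_0$ and $\omega_{\pi/2}=S_n^\dag(\rho^{\otimes n}\otimes\Phi_{\sqrt n\theta})S_n$. The left side of Eq.~\eqref{eq:swap} is thus $\|\omega_0-\omega_{\pi/2}\|_1$. Differentiation gives
\begin{equation}\label{eq:derivative}
\dot\omega_t=-e^{-tH}V_t\,[M_t,\tau]\,V_t^\dag e^{tH},\qquad M_t=V_t^\dag HV_t-V_t^\dag\dot V_t .
\end{equation}

This derivative holds in trace norm. To see this, expand $\tau$ in its basis of products of eigenvectors of $\rho$ and number states. For each basis vector $\psi$, the vector $V_t\psi$ has rapidly decreasing coefficients, so it lies in the domain of $H$. Hence $e^{-tH}V_t\psi$ has the continuous derivative $-e^{-tH}V_tM_t\psi$. The operator $M_t$ has degree at most one in $a_j,a_j^\dag$, so $\|M_t\psi\|$ grows at most as the square root of the occupation number, uniformly in $t$. The eigenvalues of $\tau$ decay geometrically, which justifies differentiating term by term.

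\medskip\noindent\emph{The generator in the moving frame.}
Write $\tilde O=e^{-x\cos t}Oe^{x\cos t}$ for a one-copy operator $O$. We have $V_t^\dag O^{[n]}V_t=\tilde O^{[n]}$ and $V_t^\dag a_jV_t=a_j+\sqrt n\,\zeta_j\sin t$. By Eq.~\eqref{eq:split} and $\tilde x=x$, we also have $\sum_j(\bar\zeta_j\tilde c_j-\zeta_j\tilde c_j^\dag)=\tilde v-x$. Hence
\begin{align*}
V_t^\dag HV_t&=\frac1{\sqrt n}\sum_j\big(\tilde c_j^{[n]}a_j^\dag-\hc\big)+(\tilde v-x)^{[n]}\sin t,\\
V_t^\dag\dot V_t&=\frac1{\sqrt n}\sum_j\big((\zeta_jI\cos t)^{[n]}a_j^\dag-\hc\big)-x^{[n]}\sin t .
\end{align*}
The terms in $x^{[n]}$ cancel in the difference. Define the one-copy remainders
\[
e_j=\tilde c_j-c_j-\zeta_jI\cos t,\qquad e_0=\tilde v-v-\Tr[\rho(\tilde v-v)]\,I .
\]
Then, up to an added scalar,
\begin{equation}\label{eq:M}
M_t=H+v^{[n]}\sin t+E_t,\qquad E_t=\frac1{\sqrt n}\sum_{j\in\cJ}\big(e_j^{[n]}a_j^\dag-\hc\big)+e_0^{[n]}\sin t .
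\end{equation}
Both $H$ and $v^{[n]}$ commute with $\tau$, and $E_t$ is anti-Hermitian. By the Cauchy--Schwarz inequality and $\|\tau^{1/2}\|_2=1$,
\begin{equation}\label{eq:CS}
\|\dot\omega_t\|_1=\|[E_t,\tau]\|_1\le2\|E_t\tau^{1/2}\|_2 .
\end{equation}

\medskip\noindent\emph{The size of the remainder.}
Conjugation by a unitary preserves the operator norm. Taylor's formula with integral remainder therefore gives, for every $\theta$,
\[
\|\tilde O-O\|\le2\|x\|\,\|O\|,\qquad\big\|\tilde O-O-[O,x]\cos t\big\|\le2\|x\|^2\|O\| .
\]
Now $\|x\|$, $\|v\|$, and $|\zeta_j|$ are at most $C\|\theta\|$, and $\Tr(\rho[c_j,x])=\zeta_j$ by Eq.~\eqref{eq:zeta}. Consequently,
\[
\|e_j\|\le C\|\theta\|,\qquad|\Tr(\rho e_j)|\le C\|\theta\|^2,\qquad\|e_0\|\le C\|\theta\|^2,\qquad\Tr(\rho e_0)=0 .
\]
The same bounds hold for $e_j^\dag$. Both $\|a_j\Phi_0^{1/2}\|_2$ and $\|a_j^\dag\Phi_0^{1/2}\|_2$ are at most $(1-\lambda_j)^{-1/2}$. Applying Eq.~\eqref{eq:variance} to each term of $E_t$ gives
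\[
\|E_t\tau^{1/2}\|_2\le C\sum_{j\in\cJ}\big(\|e_j\|+\sqrt n\,|\Tr(\rho e_j)|\big)+\sqrt n\,\|e_0\|\le C\big(\|\theta\|+\sqrt n\,\|\theta\|^2\big).
\]
Integrating Eq.~\eqref{eq:CS} over $[0,\pi/2]$ proves Theorem~\ref{thm:swap}. \qed

\end{document}
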